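# Private Set Union on Easy Datasets: Tight Utility Ratios and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In private set union, each user holds at most $k$ items, and an $(\varepsilon,\delta)$-differentially private algorithm must report a large subset of their union. Dick et al. [2025] showed that the utility ratio of every algorithm is $\tilde O_n(k^{-1/4})$ even on easy datasets, where half of the items are held by half of the $n$ users. We show that the optimal ratio in their setting is $\Theta(\min\{1,\varepsilon^2n^2/(k\ln(1/\delta))\})$ for small $\delta$.

Over arbitrary universes we find a phase transition. Suppose half of the items have count at least $\lambda\ln(1/\delta)/\varepsilon$, and $\delta$ is a sufficiently small inverse polynomial in $k$. For fixed $1<\lambda<2$ the optimal ratio is $\Theta(1/k)$. For every fixed $\lambda>2$ it is $\ln(1/\delta)/k$, up to a factor $O((\ln\ln(1/\delta))^2)$.

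## 1 Introduction

A private algorithm that lists the items in a dataset must suppress rare items. When users hold many items each, it must also suppress many frequent ones. This paper determines how many.

**Definition 1.1** (Private set union). *A dataset $D$ is a finite multiset of bags, one per user, each containing at most $k$ items of a finite universe $\mathcal X$. The class $\mathrm{UNION}_k(\varepsilon,\delta)$ consists of the algorithms $M$ that always output a subset of the union of the bags and satisfy*
$$\Pr[M(D)\in\mathcal S]\le e^\varepsilon\Pr[M(D')\in\mathcal S]+\delta$$
*for all events $\mathcal S$ and all $D,D'$ that differ by adding or removing one user.*

Let $\mathrm{cnt}(x)$ be the number of users holding $x$. Cohen et al. [2021] and Desfontaines et al. [2022] showed that $x$ can be reported with probability at most $\pi(\mathrm{cnt}(x))$, where $\pi=\pi(\cdot\,;\varepsilon,\delta)$ is given by
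$$\pi(0)=0,\qquad \pi(j+1)=\min\{e^\varepsilon\pi(j)+\delta,\ 1-e^{-\varepsilon}(1-\pi(j)-\delta),\ 1\}.$$
Conversely, a coin of bias $\pi(f(D))$ is private whenever $f$ is a nonnegative integer statistic of sensitivity one. The *utility ratio* of Dick et al. [2025] is the worst-case value of $\mathbb E|M(D)|/\Pi(D)$, where $\Pi(D)=\sum_x\pi(\mathrm{cnt}(x))$.

Throughout, $0<\varepsilon\le1$, $L=\ln(1/\delta)$ and $\Lambda=L/\varepsilon$. The function $\pi$ reaches $1$ just after the *saturation count* $c_h=2\Lambda+O_\varepsilon(1)$.

The main theorem of Dick et al. has two parts. The first bounds the ratio by $O((1+\ln k/\varepsilon)/k)$, using datasets on which $\Pi(D)$ is a vanishing fraction of the union. The second treats easy datasets. For $n>2c_h$ and small $\delta$ it gives the bound
$$O\big((n^2\log(nk)/k)^{1/4}\big),\tag{1}$$
using $n$ users and $k$ items, half of which have count at least $n/2$. We improve this second part.

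**Definition 1.2** (Optimal ratio on easy datasets). *Let $N_c(D)$ be the number of items of count at least $c$. Call $D$ $c$-easy if $N_c(D)\ge|\mathcal X|/2$. Put*
$$u_k^*(c,\mathcal X)=\sup_{M\in\mathrm{UNION}_k(\varepsilon,\delta)}\ \inf_{D\ c\text{-easy}}\frac{\mathbb E|M(D)|}{\Pi(D)},\qquad u^*_k(c)=\inf_{\mathcal X}u^*_k(c,\mathcal X).$$

Privacy is still required on all datasets. We write $c=\lambda\Lambda$.

The nondecreasing function $\pi(j)$ equals $\delta(e^{\varepsilon j}-1)/(e^\varepsilon-1)$ until it exceeds $(1-\delta)/(1+e^\varepsilon)$. Hence, for $\delta\le1/4$,
$$\pi(j;\varepsilon,\delta)\ge1/5\quad\text{whenever }j\ge\ln(1/\delta)/\varepsilon.\tag{2}$$
So for $\lambda\ge1$, every $c$-easy dataset has $|\mathcal X|/10\le\Pi(D)\le|\mathcal X|$.

### 1.1 Main results

**Theorem 1.1** (Informal, universe of $k$ items). *For $\lambda\ge\lambda_0>1$ and sufficiently small $\delta\le(\varepsilon/k)^2$,*
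$$u_k^*(c,[k])=\Theta\Big(\min\Big\{1,\frac{\varepsilon^2c^2}{k\ln(1/\delta)}\Big\}\Big).\qquad\text{(Theorems 2.1 and 3.1)}$$

Taking $c=n/2$ replaces (1) by a bound that is optimal up to a constant. Larger universes are harder, and there the ratio changes abruptly at the saturation count.

**Theorem 1.2** (Informal, arbitrary universes). *Fix $\varepsilon$, let $\delta=k^{-\nu}$ for a sufficiently large constant $\nu$, and let $k\to\infty$. Then $k\cdot u_k^*(\lambda\Lambda)$ obeys the following bounds, up to constants (Theorems 2.1, 2.2, 3.1 and 3.2).*

| Range | Lower bound | Upper bound |
|---|---|---|
| fixed $1<\lambda<2$ | $1$ | $1$ |
| fixed $2<\lambda<3$ | $L/\ln^2L$ | $L/\ln L$ |
| $3\le\lambda<\ln^2L$ | $L/\ln^2L$ | $\lambda^2L$ |
| $\lambda\ge\ln^2L$ | $\min\{k,\lambda^2L\}$ | $\min\{k,\lambda^2L\}$ |

Dick et al. asked when a ratio of $O(1/k)$ can be beaten, and showed that a correctly predicted histogram suffices. Theorem 1.2 gives an answer without predictions: counts of $(1+\gamma)c_h$ suffice, and counts of $(1-\gamma)c_h$ do not, for every fixed $\gamma>0$.

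**A note about scope.** The case $\lambda=2$ and the gaps of $\mathrm{poly}(\ln L)$ in the table remain open. So does the exact exponent of $k$ when $\lambda>2$ and $k\le\mathrm{poly}(L)$. The algorithms take $c$ as a parameter, and we make no claim about their running time.

### 1.2 Related work

Set union algorithms were developed by Korolova et al. [2009], Gopi et al. [2020] and Chen et al. [2025], among others. Dick, Joseph and Raman [2026] prove missing-mass guarantees for Gaussian thresholding. For bags of size $h$ its threshold has order $\sqrt h\,\Lambda$, which after subsampling corresponds to a ratio of order $\lambda^2/k$. Harrison and Manurangsi [2026] study optimal partition selection under Rényi privacy. The closest earlier bound on easy datasets that we know of is (1).

Fingerprinting entered privacy through Bun, Ullman and Vadhan [2014]. Theorem 2.1 uses the prior and a reweighted score of Tardos [2008]. It scores only selected coordinates, as in Steinke and Ullman [2017], and gains the factor $L$ by group privacy, as in Steinke and Ullman [2016]. The datasets of Theorem 2.2 are branching relatives of the towers of Dick et al.

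Theorem 3.1 combines item subsampling, which Dick et al. also use, with known mechanisms. Theorem 3.2 is the main new construction. It uses the exponential mechanism [McSherry and Talwar, 2007] and a Peierls-type count of connected sets.

## 2 Impossibility results

Full proofs for this section are in Appendix A.

**Theorem 2.1.** *If $k\ge3$, $\delta\le(\varepsilon/k)^2$ and $\lambda\ge1$, then $u_k^*(\lambda\Lambda,[k])=O(\lambda^2L/k)$, with an absolute constant.*

*Proof sketch.* Form $O(\lambda)$ random bags and repeat each about $\Lambda/2$ times. Every reported item is present in the data, so it adds $\Omega(1/\lambda)$ to the expected total of suitable tracing scores. Privacy limits the expected score of each bag to $O(L)$. ∎

**Theorem 2.2.** *Fix $\varepsilon$ and $\lambda\ge1$. There is a constant $\nu$ such that, for $k\ge3$ and $\delta\le k^{-\nu}$:*

*(a) $u_k^*(\lambda\Lambda)=O(k^{-1/\lfloor\lambda\rfloor})$;*

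*(b) if $\lambda<3$, then $u_k^*(\lambda\Lambda)=O(L/(k\ln L))$.*

*Proof sketch.* In a dataset with many identical components, an output pattern that is rare in one component is far rarer in several at once. Joining components by slightly fewer than $\Lambda$ users cannot make up the difference. We repeat this over $\lfloor\lambda\rfloor$ levels. ∎

## 3 Algorithms with utility guarantees

In this section $\varepsilon$ and $\lambda_0$ are fixed, $\lambda\ge\lambda_0$, and $\delta$ is small enough in terms of the fixed constants.

### 3.1 Simple thinning algorithms

The *$(p,h)$-thinning* of $D$ keeps each item independently with probability $p$, restricts all bags to the kept items, and deletes the users left with more than $h$ items. For fixed coins it maps neighbors to neighbors or to equal datasets, so it preserves privacy.

Given that $x$ is kept, Markov's inequality shows that each user holding $x$ is deleted with probability at most $pk/h$. A second application shows that, for $h\le k$ and $\eta<1/2$, the $(\eta h/k,h)$-thinning $\tilde D$ satisfies
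$$\mathbb E\,N_{(1-2\eta)c}(\tilde D)\ge\frac{\eta h}{2k}N_c(D).\tag{3}$$

We use two results on answering $h$ queries of sensitivity one with $(\varepsilon,\delta)$-privacy, for $\varepsilon\le1$ and $\delta\le1/2$.

- Expected $\ell_\infty$ error $O(\sqrt{hL}/\varepsilon)$ is achievable [Ghazi, Kumar and Manurangsi, 2021, Theorem 1].
- If $L\le h/(\log^2h\,(\log\log h)^4)$, it suffices to add i.i.d. noise of magnitude always $O(\sqrt{hL}/\varepsilon)$ [Dagan and Kur, 2022, Theorem 1.1].

**Theorem 3.1.** *Let $\lambda_0>1$ and $c=\lambda\Lambda$. Then:*

*(a) $u^*_k(c)=\Omega(1/k)$;*

*(b) $u_k^*(c,[k])=\Omega(\min\{1,\lambda^2L/k\})$;*

*(c) if $\lambda\ge\ln^2L$, then $u_k^*(c)=\Omega(\min\{1,\lambda^2L/k\})$.*

*Proof.* Choose $\eta\in(0,1/2)$ with $(1-\eta)(1-2\eta)\lambda_0>1$. For (a), apply (3) with $h=1$, report items independently according to $\pi$, and use (2).

Now put $h'=\lfloor\kappa\lambda^2L\rfloor$ for a small constant $\kappa$, and $h=\min\{k,h'\}$.

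For (b), choose $h$ items uniformly at random and estimate their counts with privacy $(\eta\varepsilon,\delta/2)$. With probability at least $1/2$, all errors are at most $\eta c$. Let $S$ consist of the items with estimate at least $(1-\eta)c$. As in propose-test-release [Dwork and Lei, 2009], output a nonempty $S$ with probability $\pi(\min_{x\in S}\mathrm{cnt}(x);(1-\eta)\varepsilon,\delta/2)$, and otherwise output $\emptyset$. This is private and never reports an absent item. By (2), its utility is at least $hN_c(D)/(10k)$.

For (c), apply (3) with $\eta=1/4$. Add to every count the bounded noise for $h'$ queries, whose magnitude is at most $c/5$. This is private because neighbors differ in at most $h'$ counts. Report the items whose noisy count exceeds $c/5$. No absent item is reported, and every item of thinned count at least $c/2$ is. ∎

### 3.2 Beyond the saturation count

**Theorem 3.2.** *Let $\lambda_0>2$ and fix $0<\alpha<\frac{\lambda_0-2}{2\lambda_0-3}$. For every $k$ and $\mathcal X$, some $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ satisfies, on every dataset,*
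$$\mathbb E|M(D)|=\Omega\Big(\frac1k\min\Big\{k^\alpha,\frac L{\ln^2L}\Big\}\Big)\cdot N_{\lambda_0\Lambda}(D).$$

We build two mechanisms. One works well when small sets of items are held by many distinct users. The other works well when the items form well-connected clusters. We then show that one of these situations always occurs.

**Parameters.** Choose $\lambda_1\in(2,\lambda_0)$ and $\eta\in(0,1/4]$ so that
$$\beta:=\frac{1+7\eta}{\lambda_1-1-7\eta}\in(0,1),\qquad \alpha<\frac{1-\beta}{2-\beta}.$$
This is possible by continuity. For a small constant $\kappa$, put
$$h=\min\{k,\lfloor(\kappa L/\ln^2L)^{1/\alpha}\rfloor\},\qquad s=\lfloor h^\alpha\rfloor.$$
We may assume that $s$ exceeds a large constant, since otherwise the algorithm of Theorem 3.1(a) suffices. From now on $c=\lceil\lambda_1\Lambda\rceil$. By (3), it is enough to obtain utility $\Omega(s/h)N_c(D)$ for bags of size at most $h$. Set
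$$a=\lceil(1+4\eta)\Lambda\rceil,\quad\Delta=\lceil\eta\Lambda\rceil,\quad b=a+\Delta,\quad r=a+2\Delta,$$
$$J=\lceil\log_2s\rceil,\quad K=\lceil144J/\eta^3\rceil,\quad K'=s(K+1),$$
$$c_0=\lceil2h\Lambda\rceil,\quad c_1=c_0+\lceil2h\Lambda/\eta\rceil,\quad z=L^{4/\alpha+3},\quad y_0=(1-\eta)\varepsilon.$$
For small $\delta$ we have $h\le L^{1/\alpha}$, and
$$\frac r{c-r}\le\beta,\qquad z\ge\max\{2(hc_1)^2,\,2hc,\,L^7\},\qquad y_0(a-1)\ge(1+2\eta)L-1.\tag{4}$$

Two items are adjacent if they share a bag. In a graph of maximum degree at most $d\ge1$, at most $d^{2(t-1)}$ connected $t$-sets contain a given vertex, since each is traced by a walk around a spanning tree. Given user sets $U_x$, we write $U(T)=\bigcup_{x\in T}U_x$.

Both mechanisms have the following form. Certain nonempty subsets of the union are *admissible*. A *configuration* $F$ is a family of disjoint admissible sets, and $\|F\|$ is its number of items. The mechanism draws $F$ with probability proportional to $z^{\|F\|}e^{-H_D(F)}$ and outputs its union. The energy $H_D$ is nonnegative and superadditive over disjoint subfamilies.

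**Lemma 3.3.**

*(i) For every configuration $F_0$, $\Pr[F_0\subseteq F]\le z^{\|F_0\|}e^{-H_D(F_0)}$.*

*(ii) Let $\Gamma$ be a set of configurations common to $D$ and $D'$, with probability at least $1-\delta/4$ under both. If $H_D-H_{D'}$ lies in an interval of length $\varepsilon$ on $\Gamma$, the two outputs are $(\varepsilon,\delta)$-indistinguishable.*

*(iii) Let $F^*$ be a configuration whose items lie in a set $W$. Suppose $H_D(O\cup F^*)=H_D(O)$ for every configuration $O$ avoiding $W$, and $\sum_Cz^{-|C|}\le\|F^*\|$, where $C$ ranges over the admissible sets meeting $W$. Then $\mathbb E\|F\|\ge\|F^*\|/4$.*

*Proof.* For (i), compare weights under the injection $F\mapsto F\setminus F_0$.

For (ii), conditioning on $\Gamma$ puts the likelihood ratio in $[e^{-\varepsilon},e^\varepsilon]$ and moves each distribution by at most $\delta/4$ in total variation. The additive loss is at most $(1+e^\varepsilon)\delta/4\le\delta$.

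For (iii), condition on the subfamily $O$ of sets avoiding $W$. The remainder $F'$ has probability proportional to $z^{\|F'\|}w(F')$, where $w(F')=e^{H_D(O)-H_D(O\cup F')}\le1$ and $w(F^*)=1$. By Jensen's inequality,
$$z^{-2\mathbb E\|F'\|}\le z^{-\|F^*\|}\sum_{F'}z^{-\|F'\|}\le(e/z)^{\|F^*\|}\le z^{-\|F^*\|/2}.\qquad∎$$

### 3.3 A mechanism for expanding sets

Here bags have size at most $s$. The admissible sets are the singletons of the union, so a configuration is a set $S$ of items. Let $\mathrm{cov}_D(T)$ be the number of users whose bags meet $T$. Put $y_j=\eta\varepsilon2^{-j}/3$ for $1\le j\le J$, and $a_j=a+j\Delta/J$ for $0\le j\le J$. The mechanism $M_{\rm exp}$ uses
$$H_D(S)=\max\sum_iy_{j_i}\big(a_{j_i}|T_i|-\mathrm{cov}_D(T_i)\big).$$
The maximum is over *packings*: possibly empty collections of disjoint parts $T_i\subseteq S$ with $|T_i|\le K$ and labels $j_i\in\{0,\dots,J\}$. This energy is nonnegative and superadditive.

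Call $S^*$ *expanding* if each $x\in S^*$ can be given a set $U_x$ of at most $c$ users holding it, so that $|U(T)|\ge b|T|$ for all $T\subseteq S^*$ with $|T|\le K$.

**Lemma 3.4.** *$M_{\rm exp}\in\mathrm{UNION}_s(\varepsilon,\delta)$, and $\mathbb E|M_{\rm exp}(D)|\ge|S^*|/4$ for every expanding $S^*$.*

*Proof.* Let $D'$ be $D$ with a bag $B$ added. An item $x$ that is new in $D'$ has $H_{D'}(\{x\})\ge y_0(a-1)$. By Lemma 3.3(i) and (4), some new item is reported with probability at most $sze^{1-(1+2\eta)L}=o(\delta)$.

Now let $S$ contain no new item. Clearly $H_{D'}(S)\le H_D(S)$. Take an optimal packing for $D$. Splitting parts into connected components preserves its value, so assume every part is connected. By optimality, every part has nonnegative value. Let $t_j$ be the total size of the parts of label $j$ that meet $B$, and put
$$\Psi=\frac\Delta J\sum_{j<J}y_{j+1}t_j.$$

*Case $\Psi\le4L$.* Among the parts meeting $B$, repeatedly merge two with equal labels and total size at most $K$. Coverage is subadditive, so the value does not decrease. Afterwards at most $1+2t_j/K$ parts of label $j$ meet $B$, and at most $s$ parts meet $B$ in all. Evaluate this packing on $D'$. Since $y_j\le6y_{j+1}/\eta$,
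$$H_D(S)-H_{D'}(S)\le sy_J+\sum_{j<J}y_j\Big(1+\frac{2t_j}K\Big)\le\frac{\eta\varepsilon}3+(1-\eta)\varepsilon+\frac{\eta\varepsilon}3+\frac{48LJ}{\eta K\Delta}\le\varepsilon.$$

*Case $\Psi>4L$.* Let $T\subseteq S$ be the union of the parts of label less than $J$ that meet $B$. It meets $B$ and is connected in $D'$. Its items have count at most $bK$ in $D$, because their parts have nonnegative value. Their degrees in $D'$ are therefore at most $s(bK+1)\le L^3$. So there are at most $sL^{6(t-1)}\le z^t$ candidates for $T$ of size $t$.

Raising each label by one shows that $H_D(T)\ge\Psi\ge\theta|T|$, where $\theta=y_J\Delta/J$. Since $B$ meets at most $s\le L$ parts,
$$H_D(T)\ge H_{D'}(T)\ge\Psi-L\ge2L+\theta|T|/4.$$
Moreover $\theta\ge\eta^2L/(6sJ)\ge\eta^2\ln L/(12\kappa)\ge4\ln(2z^2)$ for small $\kappa$. By Lemma 3.3(i), under either dataset this case has probability at most
$$e^{-2L}\sum_{t\ge1}(z^2e^{-\theta/4})^t\le\delta^2.$$
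Lemma 3.3(ii) now gives privacy.

For utility, let $W$ be the union of the bags of $U(S^*)$. Then $|W|/z\le sc|S^*|/z\le|S^*|$. If $O$ avoids $W$ and $T\subseteq O\cup S^*$ has size at most $K$, then
$$\mathrm{cov}_D(T)\ge\mathrm{cov}_D(T\cap O)+b|T\cap S^*|.$$
So removing the items of $S^*$ from a packing does not lower its value. Hence $H_D(O\cup S^*)=H_D(O)$, and Lemma 3.3(iii) applies. ∎

### 3.4 A mechanism for clusters

Here bags have size at most $h$. For a set $A$ of users, define the *strength* $\sigma(C,A)$ as follows. If $C=\{x\}$, it is the number of users in $A$ holding $x$. If $|C|\ge2$, it is the minimum, over partitions of $C$ into two nonempty sides, of the number of users in $A$ whose bags meet both sides. Adding a user to $A$ increases it by $0$ or $1$.

A set $C$ is admissible if $|C|\le K'$, $\sigma(C,D)\ge1$, and all its counts are at most $c_1$. Admissible sets are connected subsets of the union. The mechanism $M_{\rm cl}$ uses
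$$H_D(F)=y_0\min_{(A_C)}\sum_{C\in F}\big(a-\sigma(C,A_C)\big)_++\frac{\eta\varepsilon}h\sum_{C\in F}\sum_{x\in C}(\mathrm{cnt}(x)-c_0)_+,$$
where the $A_C$ range over pairwise disjoint sets of users of $D$. This energy is nonnegative and superadditive.

Call a family $F^*$ of disjoint sets *supported* if its sets have size at most $K'$, its counts are at most $c_0$, and there are disjoint user sets $A_C$ with $|A_C|\le c|C|$ and $\sigma(C,A_C)\ge a$.

**Lemma 3.5.** *$M_{\rm cl}\in\mathrm{UNION}_h(\varepsilon,\delta)$, and $\mathbb E|M_{\rm cl}(D)|\ge\|F^*\|/4$ for every supported $F^*$.*

*Proof.* Let $D'$ be $D$ with a bag $B$ added. The first term of the energy falls by an amount in $[0,y_0]$, and the second rises by an amount in $[0,\eta\varepsilon]$. So $H_D-H_{D'}\in[-\eta\varepsilon,(1-\eta)\varepsilon]$ on common configurations.

A set $C$ admissible for only one of the datasets meets $B$. If that dataset is $D'$, then $\sigma(C,D')=1$, so $H_{D'}(\{C\})\ge y_0(a-1)$. If it is $D$, then $C$ has an item of count $c_1$, so $H_D(\{C\})\ge2L$. By Lemma 3.3(i) and (4), such a set is drawn with probability at most
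$$\sum_{t\le K'}h(hc_1)^{2(t-1)}z^te^{1-(1+2\eta)L}\le K'z^{2K'}e^{1-(1+2\eta)L}.$$
Since $K'\ln z=O(s\ln^2L)=O(\kappa L)$, this is $o(\delta)$ for small $\kappa$. Lemma 3.3(ii) gives privacy.

For utility, let $W$ be the union of the bags of the users supporting $F^*$, so that $|W|\le hc\|F^*\|$. These users add no strength to sets avoiding $W$. Thus $H_D(O\cup F^*)=H_D(O)$ whenever $O$ avoids $W$. Also
$$|W|\sum_{t\ge1}(hc_1)^{2(t-1)}z^{-t}\le2|W|/z\le\|F^*\|.$$
Lemma 3.3(iii) applies. ∎

### 3.5 Combining the mechanisms

The next lemma, proved in Appendix B, is where $\lambda_0>2$ is needed.

**Lemma 3.6.** *Let $D$ have bags of size at most $h$, let $V$ be its set of items with counts in $[c,c_0]$, and put $p=\Delta s/(2ch)$. Either $D$ has a supported family with $\Omega(s|V|/h)$ items, or the largest expanding set of its $(p,s)$-thinning has expected size at least $p|V|/8$.*

*Proof of Theorem 3.2.* On a dataset with bags of size at most $h$, run one of the following, chosen uniformly at random:

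1. $M_{\rm cl}$;
2. $M_{\rm exp}$ on the $(p,s)$-thinning;
3. independent reporting with probabilities $\pi(\mathrm{cnt}(x);\varepsilon/h,\delta/h)$, which is private by Lemma 3.1 of Dick et al. [2025].

The mixture is private. By Lemmas 3.4–3.6, one of the first two options has utility $\Omega(s|V|/h)$. By (2), the third reports each item of count above $c_0$ with probability at least $1/5$. The total utility is $\Omega(s/h)N_c(D)$, as required. ∎

# Appendices

## A Impossibility results

We use group privacy. Datasets that differ in $g$ users give $(\varepsilon g,\delta_g)$-indistinguishable outputs, where $\delta_g=\delta\frac{e^{\varepsilon g}-1}{e^\varepsilon-1}\le\delta e^{\varepsilon g}/\varepsilon$.

### A.1 Bounds from fingerprinting

**Lemma A.1.** *Let $n,g\ge1$ be integers and let $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ have universe $[k]$. Some $(ng/2)$-easy dataset with $ng$ users has*
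$$\mathbb E|M(D)|=O\big(n^2(1+\varepsilon g)+nk\delta_g\big).$$

*Proof.* Draw $p_1,\dots,p_k$ independently from the arcsine density $\varphi(p)=\kappa_0/\sqrt{p(1-p)}$, where $\kappa_0=0.318\ldots$. Given these, draw independent $X_{ij}\sim\mathrm{Bernoulli}(p_j)$ for $i\in[n]$. Each row is the bag of $g$ users. Either $X$ or its complement gives an $(ng/2)$-easy dataset, and the two have the same law. So the dataset is easy with probability at least $1/2$, and it suffices to bound $\mathbb E|S|$ for $S=M(D)$.

Put $\omega(p)=\int_p^1\varphi$, $\theta=1/(20n)$, and
$$Z_{ij}=\omega(p_j)\frac{X_{ij}-p_j}{\sqrt{p_j(1-p_j)}},\qquad Y_i=\sum_{j\in S}\Big(\theta Z_{ij}-\frac{\theta^2}2(Z_{ij}^2+1)\Big).$$

Suppose column $j$ has $t\ge1$ ones, and let $\ell(p)=p^t(1-p)^{n-t}$. Since $\ell(0)=\omega(1)=0$, integration by parts gives
$$\mathbb E\Big[\sum_iZ_{ij}\,\Big|\,X\Big]=\frac{\kappa_0\int\omega\ell'}{\int\varphi\ell}=\kappa_0\ge\frac14.$$
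The posterior of $p_j$ is $\mathrm{Beta}(t+\frac12,n-t+\frac12)$, so
$$\mathbb E\Big[\sum_iZ_{ij}^2\,\Big|\,X\Big]\le t\,\frac{n-t+\frac12}{t-\frac12}+(n-t)\frac{t+\frac12}{n-t-\frac12}\le2n+2\le4n,$$
where the second term is absent if $t=n$. Given $X$, the output is independent of the $p_j$ and contains only nonzero columns. Hence
$$\sum_i\mathbb EY_i\ge\Big(\frac\theta4-\frac{5n\theta^2}2\Big)\mathbb E|S|=\frac{\mathbb E|S|}{160n}.\tag{5}$$

For the other direction we use the self-normalization inequality $e^{v-v^2/2}\le1+v+v^2/2$ (compare Delyon [2009]). It holds because the derivative of $\ln(1+v+v^2/2)-v+v^2/2$ has the sign of $v$.

Define $Y_i'$ like $Y_i$, but with the output of $M$ when the users of row $i$ are removed. Given that output and the $p_j$, the variables $Z_{ij}$, $j\in[k]$, are independent with mean zero and variance at most one. So $\mathbb Ee^{Y'_i}\le1$, and group privacy gives
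$$\Pr[Y_i>y]\le e^{\varepsilon g-y}+\delta_g.$$
Also $Y_i\le\theta\sum_{j\le k}|Z_{ij}|$, which has mean at most $\theta k$ and variance at most $\theta^2k$. Integrating the tail and using Chebyshev's inequality,
$$\mathbb EY_i\le1+\varepsilon g+\theta k\delta_g+\int_0^\infty\min\{\delta_g,\theta^2k/y^2\}\,dy\le1+\varepsilon g+\theta(2k\delta_g+1).$$
Together with (5), this proves the lemma. ∎

*Proof of Theorem 2.1.* Take $g=\lfloor\Lambda/2\rfloor\ge\Lambda/4$ and $n=\lceil2\lambda\Lambda/g\rceil\le9\lambda$. Then $k\delta_g\le k\sqrt\delta/\varepsilon\le1$. Lemma A.1 gives a $\lambda\Lambda$-easy dataset with utility $O(\lambda^2L)$, while $\Pi(D)\ge k/10$. ∎

For larger $\delta$, taking $g=1$ still replaces (1) by $O(n^2/k+n\delta)$.

### A.2 Bounds from forest datasets

Let $d=\lfloor\lambda\rfloor$ and fix $\gamma>0$ with $(d+1)(1-\gamma)>\lambda$. Put
$$g=\lfloor(1-\gamma)\Lambda\rfloor,\quad\rho=\delta^\gamma/\varepsilon,\quad m=\lceil2/\gamma\rceil,\quad R=\lceil1/\rho\rceil.$$
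For large $\nu$ we have $(d+1)g\ge\lambda\Lambda$ and $3k^2\rho\le\delta^{\gamma/2}$. By group privacy,
$$\text{an event of probability}\le\delta\text{ has probability}\le2\rho\text{ after }g\text{ users are added.}\tag{6}$$

A *leaf* is an item with $g$ users who hold only that item. A *tree* is either a leaf, or a disjoint union of trees (its children) together with $g$ root users who hold all their items. Our datasets are disjoint unions of trees, called components, and $\mathcal X$ is their set of items.

Conjugating $M$ by a uniformly random permutation of $\mathcal X$ preserves privacy and averages its utility over the relabelings of the input. So we may assume that $M$ commutes with relabeling. It then suffices to bound $\mathbb E|M(D)|/|\mathcal X|$ for one easy dataset.

Given the output, call a leaf *rich* if it is reported. Call any other tree *rich* if at least $m$ of its children are rich.

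**Lemma A.2.** *Suppose $D$ has $R$ components that are copies of a tree $\tau$, and a further component $v$. With probability at most $2\rho$, both of the following hold: at most $2k\rho R$ of these $R$ components are rich, and at least $m$ children of $v$ that are copies of $\tau$ are rich.*

*Proof.* Remove the root users of $v$. The $R$ components and the relevant children become exchangeable. On the stated event, at most $2k\rho R+k\le3k\rho R$ of them are rich. Given any such number of rich copies, $m$ specified copies are all rich with probability at most $(3k\rho)^m$. A union bound gives probability at most $(3k^2\rho)^m\le\delta$. Now apply (6). ∎

*Proof of Theorem 2.2(a).* We may assume $w=\lfloor k^{1/d}\rfloor\ge2$. Take $R$ complete $w$-ary trees of each height $0,\dots,d$. Those of height below $d$ hold at most a fraction $\min\{1/2,2/w\}$ of the items. All other items have count $(d+1)g$, so $D$ is $\lambda\Lambda$-easy.

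Let $\mathcal E_j$ be the event that at most $2k\rho R$ components of height $j$ are rich. By (6) and Markov's inequality, $\mathcal E_0$ fails with probability at most $1/k$. By Lemma A.2 and Markov's inequality, $\Pr[\mathcal E_{j-1}\setminus\mathcal E_j]\le1/k$. So, except with probability $(d+1)/k$, at most a fraction $2k\rho\le1/k$ of the components of height $d$ are rich.

By induction on $j$, a tree of height $j$ that is not rich has at most a fraction $jm/w$ of its items reported. Therefore
$$\frac{\mathbb E|M(D)|}{|\mathcal X|}\le\frac{d+2}k+\frac{dm+2}w=O(k^{-1/d}).\qquad∎$$

*Proof of Theorem 2.2(b).* By (a) we may assume $d=2$. We may also assume $k\ge L/\ln L$. Put $G=\lceil\sqrt L\rceil$ and $w=\lfloor k/(5G)\rfloor\ge1$.

A *group* is a tree whose children are $w$ leaves. A *top* is a tree whose children are $4G$ groups and $Gw$ *loose* leaves. It has between $k/2$ and $k$ items. Let $D$ consist of $R$ leaves, $R$ groups and $kR$ tops. This dataset is $\lambda\Lambda$-easy, and the tops hold all but a fraction $O(1/k)$ of the items.

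Fix a top. As above, $\mathcal E_0$ and $\mathcal E_1$ hold with probability $1-O(1/k)$. By Lemma A.2, with probability $1-O(1/k)$ the top has fewer than $m$ reported loose leaves and fewer than $m$ rich groups.

Put $t=m+\lceil4L/\ln G\rceil$ and fix a group of this top. Consider the event that at least $t$ of its items, and fewer than $m$ loose leaves, are reported. Once the group's root users are removed, its $w$ items and the $Gw$ loose leaves are exchangeable. List the reported ones in random order. The event requires at least $t-m$ of the first $t$ to lie in the group, which has probability at most $2^tG^{-(t-m)}\le\delta$. By (6), the event has probability at most $2\rho$ on $D$.

Take a union bound over the $4G$ groups. Except with probability $O(1/k)$, the top has at most $m+4Gm+mt=O(L/\ln L)$ reported items. ∎

## B Proof of Lemma 3.6

We start with a version of Mader's classical argument that dense graphs have well-connected subgraphs.

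**Lemma B.1.** *Given user sets $U_x$ for $x\in T\ne\emptyset$, and $\tau>0$, there is a nonempty $C\subseteq T$ such that*
$$\frac{|U(C)|-\tau}{|C|}\le\frac{|U(T)|-\tau}{|T|}$$
*and $|U(C_1)\cap U(C_2)|\ge\tau$ for every partition of $C$ into nonempty $C_1,C_2$.*

*Proof.* Choose $C$ minimizing the left side. Then $(|U(C_1)|-\tau)+(|U(C_2)|-\tau)\ge|U(C)|-\tau$, which is the second claim. ∎

For each $x\in V$, fix a set $U_x$ of exactly $c$ users holding $x$.

**Step 1: extracting clusters.** We build a supported family greedily, marking its supporting users as used. An item of $V$ is *live* if it belongs to no chosen set and at most $\Delta$ users of $U_x$ are used. A nonempty user set $A$ is *crowded* if $|A|\le r(K+1)$ and at least $s|A|/r$ live items satisfy $|U_x\cap A|\ge r$.

While a crowded $A$ exists, let $T$ consist of $\lceil s|A|/r\rceil\le K'$ such items. Let $U'_x$ be the unused part of $U_x\cap A$, so that $|U'_x|\ge b$. Apply Lemma B.1 to these sets with $\tau=a$. It gives $C\subseteq T$ such that $A_C=U'(C)$ satisfies $\sigma(C,A_C)\ge a$ and $|A_C|-a\le r|C|/s$. We have $b\le|A_C|\le c|C|$, and so
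$$|A_C|\le\frac b\Delta(|A_C|-a)\le\frac{br}{\Delta s}|C|.$$
Add $C$ to the family and mark $A_C$ as used.

Suppose the process ends with $n^*$ items chosen. Each used user holds at most $h$ items, so at most $n^*+hbrn^*/(\Delta^2s)=O(hn^*/s)$ items are not live. If at least half of $V$ is not live, the first alternative of the lemma holds. Otherwise the live set $V'$ has $|V'|\ge|V|/2$, and no set is crowded. Assume this from now on.

**Step 2: obstructions to expansion.** Call $T\subseteq V'$ a *knot* if its size $t$ satisfies $2\le t\le K$, if $|U(T)|<r(t+1)$, and if $|U(T_1)\cap U(T_2)|\ge r$ for every partition into nonempty $T_1,T_2$.

Every $T_0\subseteq V'$ with $|T_0|\le K$ and $|U(T_0)|<r|T_0|$ contains a knot. Indeed, apply Lemma B.1 with $\tau=r$. The resulting set is not a singleton, because $c>2r$ by (4).

Put $q=\lceil4\ln(2K)\rceil$ and $Q=8e^6s^{1-\beta}(4qh)^\beta$. We claim that
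$$\text{there are at most }|V'|Q^{t-1}\text{ knots of size }t.\tag{7}$$

Sample users in $q$ independent rounds, each of which picks every user independently with probability $1/r$. *Link* $x$ and $y$ if $U_x\cap U_y$ contains a picked user. We argue as in Borůvka's algorithm. If a knot currently has $j\ge2$ linked components, each joins another in the next round with probability at least $1/2$. The expected number of components then falls to at most $3j/4$. So the knot ends disconnected with probability at most $K(3/4)^q\le1/2$.

By Markov's inequality, $U(T)$ has more than $4q(t+1)$ picked users with probability at most $1/4$. Fix an outcome for which at least a quarter of the knots of size $t$ suffer neither failure. We encode these knots.

Grow a set $P$ from the smallest item of $T$, maintaining two lists:

- the first contains the live items $y$ with $|U_y\cap U(P)|\ge r$;
- the second contains the live items linked to an item of $P$.

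As $P$ grows, new entries are appended in a fixed order, and no entry is removed. The first list never exceeds length $s(t+1)$, since $U(T)$ is not crowded. The second never exceeds length $4qh(t+1)$.

At each step, add to $P$ the earliest item of $T\setminus P$ in the first list. If there is none, add the earliest such item in the second list, which exists by connectivity. Record the starting item and the two sets of positions used.

These data determine $T$. At each step a decoder takes the smallest recorded, not yet taken position within the current first list, if there is one. Otherwise it takes the smallest such position in the second list. This reproduces the encoder's choice, since every such position holds an item of $T\setminus P$.

Suppose $j$ steps use the second list. Each of them adds more than $c-r$ users to $U(P)$, so $c+j(c-r)<r(t+1)$. By (4), $j\le\beta(t-1)$. Using $\binom{xN}i\le x^ie^N$ and $s\le4qh$, the number of encodings is at most
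$$|V'|\sum_{j\le\beta(t-1)}\binom{s(t+1)}{t-1-j}\binom{4qh(t+1)}j\le|V'|\,t\,e^{2(t+1)}\big(s^{1-\beta}(4qh)^\beta\big)^{t-1}.$$
Since $4te^{2(t+1)}\le(8e^6)^{t-1}$ for $t\ge2$, this proves (7).

**Step 3: thinning.** We have $h\ge s^{1/\alpha}$ and $q=O(\ln\ln s)$. Therefore
$$pQ=O\big(q^\beta s^{2-\beta-(1-\beta)/\alpha}\big).$$
The exponent of $s$ is negative because $\alpha<(1-\beta)/(2-\beta)$. So $pQ\le1/5$ once $s$ exceeds a constant. By (7), the expected number of knots that the $(p,s)$-thinning keeps entirely is at most
$$p|V'|\sum_{t\ge2}(pQ)^{t-1}\le p|V'|/4.$$

Given that $x$ is kept, each user of $U_x$ is deleted with probability at most $ph/s=\Delta/(2c)$. So with probability at least $p/2$, the item $x$ is kept and loses at most $\Delta$ users of $U_x$.

Take all such items of $V'$ and discard one item from each knot among them. The remaining set $S^*$ has expected size at least $p|V'|/4\ge p|V|/8$. It contains no knot, so every $T\subseteq S^*$ with $|T|\le K$ has $|U(T)|\ge r|T|$. At least $(r-\Delta)|T|=b|T|$ of these users survive. Hence $S^*$ is expanding in the thinned dataset. ∎
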